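\documentclass[onecolumn,journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hr}{\mathsf{H}}

\begin{document}
\title{A Classification of the Variable-Length Feedback Error Exponents of Channels With Stationary States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over a discrete memoryless channel, the best error exponent $E(R)$ of variable-length codes with feedback is Burnashev's straight line. This paper determines all the functions that can replace that line when the channel is driven by a hidden stationary process. The alphabets are finite and finite intersymbol interference is allowed. The state process is unaffected by the inputs, but it need not be Markov, mixing or ergodic. Codes have polynomially bounded duration and are required at every large mean length. We prove that either $E$ vanishes identically or, below the variable-length feedback capacity $C$,
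\[
E(R)=C-R+h(1-R/C),
\]
where $h\ge0$ is nondecreasing and $h(x)/x$ is nonincreasing. Conversely, every such function occurs. Each finite one occurs for a four-state channel whose state process is $\beta$-mixing at any prescribed subexponential rate. Thus the straight line from $(0,E(0))$ to $(C,0)$ is always achievable but is not an upper bound in general, and the exponent need be neither convex nor concave. We also show that $C$ is the harmonic mean of the feedback capacities of the ergodic components.
\end{abstract}

\section{Introduction}
With noiseless feedback, a receiver can postpone its decision until it is confident. Burnashev \cite{Burnashev} found exactly what this is worth over a discrete memoryless channel (DMC). The best error exponent of variable-length codes (VLCs) of average rate $R$ is
\begin{equation}\label{eq:burnashev}
E(R)=C_1\Big(1-\frac RC\Big),
\end{equation}
where $C$ is the capacity and $C_1$ is the largest relative entropy between two rows of the channel. The formula reflects a division of time. A fraction $R/C$ carries the data, and the remainder is used to confirm or reject a tentative decision \cite{YI,Berlin}.

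It is natural to ask how much of this survives when the channel has memory. Como, Y\"uksel and Tatikonda \cite{Como} obtained a straight line for ergodic Markov channels whose state is seen at both terminals. Heidari, Anastasopoulos and Pradhan \cite{HAP} raised the question for hidden states that follow a general process, possibly neither Markov nor ergodic. They gave an upper bound which is a supremum of expressions of the form \eqref{eq:burnashev}. They did not address which exponents are achievable, or whether the true exponent has that form.

This paper finds all the possible answers when the state process is stationary and unaffected by the inputs. The alphabets are finite and finite intersymbol interference (ISI) is allowed. As in \cite{HAP}, the duration of a code is polynomially bounded. We ask for codes at every large mean length. There are two main contributions.

First, unless $E$ is identically zero, it obeys two laws on $0\le R<C$, where $C$ is the feedback capacity with VLCs:
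\begin{equation}\label{eq:laws}
E(R)+R\ \text{ is nonincreasing},\qquad \frac{E(R)}{C-R}\ \text{ is nondecreasing}.
\end{equation}
No ergodicity or mixing is needed. Consequently, if a single bit can be sent with a positive exponent, however small, then
\[
E(R)\ \ge\ E(0)\Big(1-\frac RC\Big)\ \ge\ C-R .
\]

Second, there are no other laws. Every positive finite function satisfying \eqref{eq:laws} is exactly the reliability function of a channel with four states, whose state process mixes at any subexponential rate specified in advance. In these channels an outage is preceded by a warning. A receiver that sees no warning during the data phase has evidence that no outage can counterfeit the confirmation. The data phase therefore contributes to the exponent, which it does not do over a DMC.

Several earlier works are related. For unifilar channels, upper and lower bounds on the exponent are given in \cite{AW1,AW2}. Compound channels, where the state is unknown but constant, are studied in \cite{TT1,TT2,MT}. Cost constraints lead to a concave, in general nonlinear, exponent for a DMC \cite{NG}. Our channels have no cost constraint. For DMCs, \eqref{eq:burnashev} has recently been refined to second order \cite{Yavas}. The fixed-length feedback capacity of general channels is treated in \cite{TM}, and we rely on Kim's coding theorem for stationary ergodic noise \cite{Kim}. Harmonic means like the one in our capacity formula appear, without feedback, in the work of Verd\'u and Shamai \cite{VS}. The confirmation phase in our schemes is due to Yamamoto and Itoh \cite{YI}. The term $C-R$ goes back to Forney's decision feedback exponent \cite{Forney}, and we obtain it by the familiar device of error detection with a random subcode.

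\section{Problem Formulation and Definitions}
Logarithms are natural. When it refers to time, $(a,b]$ is a set of integers.

A \emph{channel with stationary states} consists of finite sets $\mathcal X,\mathcal Y,\mathcal S$, an integer $d\ge0$, a kernel $Q$ from $\mathcal X^{d+1}\times\mathcal S$ to $\mathcal Y$, and a stationary process $\{S_t\}_{t\in\ZZ}$ that is unaffected by the inputs. The output at time $t$ is drawn from $Q(\cdot|X_{t-d}^t,S_t)$. The terminals know the law of the states but do not observe them. With $(S_t,X_{t-d}^{t-1})$ regarded as the state, this is an instance of the model of \cite{HAP}. We call $Q$ \emph{positive} if all its entries are positive.

It is convenient to draw all the noise in advance. Given the states, let $Z_t(\mathbf x)\sim Q(\cdot|\mathbf x,S_t)$ be independent over $t\in\ZZ$ and $\mathbf x\in\mathcal X^{d+1}$, and put $Y_t=Z_t(X_{t-d}^t)$. Then $Z=\{Z_t\}$ is a stationary process on a finite alphabet. We write $\Theta$ for its ergodic component and $\PP_\theta$ for the law given $\Theta=\theta$.

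\begin{definition}
An $(M,N)$-VLC consists of
\begin{itemize}
\item a message $W$, uniform on $M$ values and independent of $Z$;
\item encoders $X_t=e_t(W,Y^{t-1})$, $t\ge1$;
\item a stopping time $T\le N$ of the outputs, and an estimate $\hat W$ that is a function of $Y^T$.
\end{itemize}
The first $d$ outputs involve inputs from before the start and are discarded. The error probability is $P_e=\PP\{\hat W\ne W\}$. A \emph{block code} is a VLC with constant $T$. It may use the feedback.
\end{definition}

\begin{remark}\label{rem:shift}
A code can be started after any time $t$. Its duration and decision are then functions of its message and of $Z_{t+1},Z_{t+2},\dots$, so they are defined whether or not the code is actually run. For each message, their joint law is the same as for $t=0$, provided that $t$ is deterministic or a function of $\Theta$. We never assume this for other random times, or conditionally on past outputs.
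\end{remark}

\begin{definition}\label{def:exp}
A \emph{scheme of rate $R\ge0$} consists of a number $m\ge1$ and, for every large $n$, an $(M_n,n^m)$-VLC with $M_n\ge2$, such that
\begin{equation}\label{eq:scheme}
\liminf_{n}\frac{\log M_n}{n}\ge R,\qquad \limsup_n\frac{\EE[T_n]}{n}\le1 .
\end{equation}
The capacity $\mathcal C_F^{VLC}$ is the supremum of the rates of schemes with $P_e^{(n)}\to0$, or zero if there are none. The \emph{reliability function} $E(R)\in[0,\infty]$ is the supremum of $\liminf_n-\frac1n\log P_e^{(n)}$ over schemes of rate $R$.
\end{definition}

Clearly $E$ is nonincreasing. The polynomial deadline is taken from \cite{HAP}, where a sparse sequence of lengths is also permitted. Requiring all large $n$ is used in the proof of Theorem~\ref{thm:laws}. It makes no difference in Theorem~\ref{thm:real}.

\section{Main Results}
We begin with the capacity. Let $I(X^n\to Y^n)=\sum_{t=1}^nI(X^t;Y_t|Y^{t-1})$ be the directed information, with the first $d$ outputs discarded, and let
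\[
C_\theta=\lim_{n\to\infty}\frac1n\max I(X^n\to Y^n).
\]
Here the information is computed under $\PP_\theta$ and the maximum is over causal input distributions. We use two published facts.
\begin{itemize}
\item The limit exists, and under $\PP_\theta$ every rate below $C_\theta$ is achieved by block codes of all large lengths with vanishing error probability \cite[Theorem 1]{Kim}. After expurgation, the maximal error probability vanishes too.
\item For any message $W$ independent of $Z$, we have $I(W;Y^n)\le I(X^n\to Y^n)$ \cite{Massey}.
\end{itemize}

\begin{theorem}\label{thm:cap}
For every channel with stationary states,
\[
\mathcal C_F^{VLC}=C:=\big(\EE[1/C_\Theta]\big)^{-1},
\]
where $C=0$ if the expectation is infinite.
\end{theorem}
The proof is in Appendix~\ref{app:cap}.

\subsection{Classification of the Error Exponent}
Call $h:(0,1]\to[0,\infty]$ \emph{admissible} if $h(x)$ is nondecreasing and $h(x)/x$ is nonincreasing. Apart from the constants $0$ and $\infty$, these are the quasiconcave functions of interpolation theory \cite{BS}.

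\begin{theorem}\label{thm:laws}
Consider any channel with stationary states. Either $E\equiv0$, or else $C>0$, $E(R)=0$ for $R>C$, and
\begin{equation}\label{eq:main}
E(R)=C-R+h\Big(1-\frac RC\Big),\qquad 0\le R<C,
\end{equation}
for an admissible $h$. In the second case, if $Q$ is positive, then $h(x)/x$ is bounded and $E(C)=0$.
\end{theorem}

For the converse statement, let $\beta(n)$ be the total variation distance between the joint law of $(\{S_t\}_{t\le0},\{S_t\}_{t\ge n})$ and the product of its two marginals.

\begin{theorem}\label{thm:real}
Let $C>0$, let $h$ be a finite admissible function, and let $\omega(n)=o(n)$. There is a channel with stationary states, with $d=0$, $|\mathcal S|=4$ and $\beta(n)\le e^{-\omega(n)}$, whose capacity is $C$ and whose reliability function satisfies \eqref{eq:main}. Moreover:
\begin{enumerate}[(i)]
\item If $h(x)/x$ is bounded, $Q$ can be taken positive.
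\item The exponent \eqref{eq:main} cannot be improved by removing the deadline or by using only a subsequence of lengths.
\item If $h\not\equiv0$ and \eqref{eq:main} is required only on $[0,R_0]$ for some $R_0<C$, then $\beta(n)$ can be made to decay exponentially.
\end{enumerate}
The two remaining cases, $h\equiv\infty$ and $E\equiv0$, also occur for channels with stationary states and capacity $C$.
\end{theorem}

Together, the two theorems list all the reliability functions below capacity, both for general kernels and for positive ones.

\begin{corollary}\label{cor}
If a channel with stationary states has $E(0)>0$, then $E(R)\ge E(0)(1-R/C)\ge C-R$ for $0\le R<C$.
\end{corollary}
This follows from $h(x)\ge xh(1)\ge0$. The hypothesis is often a property of the kernel alone. For example, suppose that each state is a binary symmetric channel with crossover probability below $1/2$. Then a repetition code gives $E(0)>0$ for every stationary state process.

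The case $h\equiv0$ shows that the bound $C-R$ is sharp. For another example, take $C=1$ and $h(x)=\max\{\min(4x,1),2x\}$. We get a positive kernel for which $E$ has the successive slopes $-3,-1,-5$, so $E$ is neither convex nor concave. Finally, a supremum of affine functions of $R$, such as the bound of \cite{HAP}, is convex. By Corollary~\ref{cor}, for a positive kernel with stationary states such a bound can equal $E$ on $[0,C]$ only if $E$ is a single straight line.

\section{Proof of Theorem \ref{thm:laws}}
Each law in \eqref{eq:laws} comes from an operation on codes. The first exchanges one nat of data for one nat of reliability. The second adds data at a cost of $1/C$ channel uses per nat, with no loss of reliability. The difficulty lies in the retransmissions. A failure is evidence that the channel is behaving badly, and without mixing a fresh attempt need not do any better.

We need two lemmas on the capacity, which are proved in Appendix~\ref{app:cap}.

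\begin{lem}\label{lem:conv}
Consider VLCs indexed by an infinite set of integers $n$, with or without a deadline. If $\liminf\frac1n\log M_n\ge R>0$ and $P_e^{(n)}\to0$, then $\liminf\EE[T_n]/n\ge R\,\EE[1/C_\Theta]$.
\end{lem}

\begin{lem}\label{lem:data}
Let $C,r,\delta>0$. There is a constant $K_0$ such that, for every large $n$, there are a VLC with $\lceil e^{nr}\rceil$ messages and duration $\sigma\le K_0n$, and an integer-valued function $\sigma^*\ge0$ of $\Theta$, with the following properties. The duration $\sigma$ takes at most $K_0$ values, and
\[
\PP\{\text{error or }\sigma\ne\sigma^*\}\le\delta,\qquad \max\{\EE[\sigma],\EE[\sigma^*]\}\le n(r/C+\delta).
\]
\end{lem}

Retransmissions will use the following slow but dependable codes.

\begin{lem}\label{lem:backup}
Suppose $E\not\equiv0$. There is $\gamma>0$ with the following property. For each $r>0$ there is $\lambda_*$ such that, for all integers $n\ge1$ and $\lambda\ge\lambda_*$, some block code of length $\lambda n$ has $\lceil e^{nr}\rceil$ messages and maximal error probability at most $\exp(-\lambda^\gamma)$. Furthermore, $C>0$.
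\end{lem}
\begin{IEEEproof}
Since $E(0)>0$, there are $c>0$ and $m$ such that for every large $k$ some VLC with deadline $k^m$ has $M\ge2$ and $P_e\le e^{-ck}$. Keep its two best messages. For every large $\ell$, this gives a one-bit block code of length $\ell$ with maximal error probability at most $2\exp(-c\lfloor\ell^{1/m}\rfloor)$.

By the Gilbert--Varshamov bound, there is an integer $K=K(r)$ such that for every $n$ some binary code of length $Kn$ has $\lceil e^{nr}\rceil$ words and minimum distance above $Kn/4$. Send its bits one after another with the one-bit code of length $\ell=\lfloor\lambda/K\rfloor$. Decoding fails only if more than one eighth of the bits are wrong. By Remark~\ref{rem:shift} and Markov's inequality, this has probability at most $16\exp(-c\lfloor\ell^{1/m}\rfloor)$. The first claim follows with $\gamma=1/(2m)$.

Now take $r=1$, fix $\lambda\ge\lambda_*$ and let $n\to\infty$. If $C_\theta\le1/(2\lambda)$, then by Fano's inequality the error probability under $\PP_\theta$ has lower limit at least $1/2$. Fatou's lemma gives $\PP\{C_\Theta\le1/(2\lambda)\}\le2\exp(-\lambda^\gamma)$. Hence $1/C_\Theta$ is integrable.
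\end{IEEEproof}

\subsection{Exchanging rate for reliability}
\begin{lem}\label{lem:law1}
If $E(R)>0$ and $0\le R'<R$, then $E(R')\ge E(R)+R-R'$.
\end{lem}
\begin{IEEEproof}
Take a scheme of rate $R$ with $P_e\le e^{-nE_0+o(n)}$, where $0<E_0<E(R)$. Restrict its $n$th code to a subset $\mathcal M$ of $M'=\lceil e^{nR'}\rceil+1$ messages. If the estimate lies in $\mathcal M$, accept it. Otherwise wait until the deadline $n^m$, and resend the message by Lemma~\ref{lem:backup} with $\lambda=\lceil n^{2/\gamma}\rceil$. This second transmission has polynomial length, and it adds at most $e^{-n^2}$ to the error probability.

Choose $\mathcal M$ uniformly at random. On average over $\mathcal M$, the second transmission is needed with probability at most $P_e$. So the average mean duration is at most $\EE[T]+o(1)$. The average probability of accepting a wrong member of $\mathcal M$ is $P_e(M'-1)/(M-1)$.

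For $n>2$ we have $\frac1{1+2/n}+\frac1n<1$. By Markov's inequality, some $\mathcal M$ exceeds the first average by a factor of at most $1+2/n$, and the second by a factor of at most $n$. The resulting scheme has rate $R'$ and exponent at least $E_0+R-R'$.
\end{IEEEproof}

\subsection{Adding data without losing reliability}
\begin{lem}\label{lem:law2}
If $E(R)>0$ and $r>0$, then
\[
E\Big(\frac{R+r}{1+r/C}\Big)\ge\frac{E(R)}{1+r/C}.
\]
\end{lem}
\begin{IEEEproof}
Take a scheme of rate $R$ with $P_e\le e^{-nE_0+o(n)}$, where $0<E_0<E(R)$. Call its $n$th code the \emph{base code}. It has $M$ messages and duration $T\le n^m$.

\noindent\textbf{Step 1. A rejection message.} We reserve one message $w_0$ of the base code. If $M\le n$, take the one with the largest mean duration. If $M>n$, take the one with the smallest error probability. Let $W'$ be uniform on the other messages, and let $T'$ be the duration with message $W'$. In both cases,
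\[
\EE[T']\le(1+1/n)\EE[T],\qquad\PP\{\text{error on }W'\}\le2P_e,\qquad\PP\{\text{error on }w_0\}\le nP_e .
\]
The new message is $(W',W'')$, where $W''$ is independent and uniform on $\lceil e^{nr}\rceil$ values.

\noindent\textbf{Step 2. Time limits.} Fix an integer $\Lambda\ge\max\{2,\lambda_*\}$, and take the code of Lemma~\ref{lem:data} with $\delta=\Lambda^{-3}$. Let $T_0$ be the duration of the base code with message $W'$ when started after time $\sigma^*$. By Remark~\ref{rem:shift}, $T_0$ has the law of $T'$. Put $U=\sigma^*+T_0$ and $K=r/C+3$. For large $n$,
\[
\sum_{\lambda\ge1}\PP\{U>\lambda n\}\le\EE[U]/n\le K .
\]
Let $\Lambda_j=\Lambda^{2^j}$. The sum of $1/\lambda$ over $\Lambda_j\le\lambda<\Lambda_{j+1}$ is at least $\log\Lambda_j$. So there are integers $\lambda_j\in[\Lambda_j,\Lambda_{j+1})$, depending on $n$, with
\begin{equation}\label{eq:cuts}
\lambda_j\,\PP\{U>\lambda_jn\}\le\frac{K\,2^{-j}}{\log\Lambda},\qquad j\ge0 .
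\end{equation}
Let $m'=\max\{m,2/\gamma\}$, and let $J$ be the least positive integer with $\Lambda_{J-1}\ge n^{m'}$. For large $n$, we have $J=O(\log\log n)$ and $\lambda_J<n^{8m'}$.

\noindent\textbf{Step 3. The code.} Attempts $0,1,\dots,J$ occupy consecutive deterministic windows. Window $0$ has length $\lambda_0n$, and window $j\ge1$ has length $(\lambda_{j-1}+\lambda_j)n$.

Each attempt first sends $W''$. Attempt $0$ uses the code of Lemma~\ref{lem:data} for this, and attempt $j\ge1$ uses the code of Lemma~\ref{lem:backup} of length $\lambda_{j-1}n$. The base code is run immediately afterwards. Its message is $W'$ if the receiver's estimate of $W''$ is right, and $w_0$ otherwise.

If the base code ends within the window with an estimate other than $w_0$, the receiver stops at once and outputs its two estimates. Otherwise the next attempt begins with the next window. After window $J$ the receiver stops in any case. For large $n$, the duration is at most $n^{8m'+2}$.

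For $j\ge1$, let $T_j$ be the duration of the base code with message $W'$ at its scheduled place in window $j$. It has the law of $T'$. Let $F_j$ be the event that at least one of the following happens.
\begin{itemize}
\item The code for $W''$ in attempt $j$ errs.
\item The run of the base code that defines $T_j$ errs.
\item For $j=0$: $\sigma\ne\sigma^*$ or $U>\lambda_0n$. For $j\ge1$: $T_j>\lambda_jn$.
\end{itemize}
These events are defined whether or not attempt $j$ is reached. If it is reached and $F_j$ does not occur, the transmission ends correctly. Writing $p_j=\PP(F_j)$, we have
\[
p_0\le\delta+2P_e+\PP\{U>\lambda_0n\},\qquad
p_j\le e^{-\lambda_{j-1}^\gamma}+2P_e+\PP\{T'>\lambda_jn\}\quad(j\ge1).
\]
Since $\PP\{T'>\lambda_jn\}\le\PP\{U>\lambda_jn\}$ and $\lambda_j<\Lambda_{j-1}^4$, inequality \eqref{eq:cuts} gives
\begin{equation}\label{eq:overhead}
\sum_{j=0}^J\lambda_jp_j\le\frac1\Lambda+\sum_{i\ge0}\Lambda_i^4e^{-\Lambda_i^\gamma}+\frac{2K}{\log\Lambda}+o(1).
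\end{equation}

\noindent\textbf{Step 4. Mean duration.} The time spent in window $0$ is at most
\[
\sigma^*+(T_0\wedge\lambda_0n)+\lambda_0n\one_{F_0}.
\]
Window $j\ge1$ is reached only on $F_{j-1}$. So the time spent there is at most
\begin{align*}
&\one_{F_{j-1}}\big(\lambda_{j-1}n+(T_j\wedge\lambda_jn)\big)+\lambda_jn\one_{F_j}\\
&\qquad\le2\lambda_{j-1}n\one_{F_{j-1}}+\big[(T_j\wedge\lambda_jn)-(T_j\wedge\lambda_{j-1}n)\big]+\lambda_jn\one_{F_j}.
\end{align*}
All the $T_j$ have the same law, so the expectations of the brackets telescope. Thus the tail of the base code's duration is paid for only once, however strongly the attempts depend on each other. The mean duration is at most
\[
\EE[\sigma^*]+\EE[T']+3n\sum_{j=0}^J\lambda_jp_j\le n\big(1+r/C+\epsilon(\Lambda)+o(1)\big),
\]
where $\epsilon(\Lambda)\to0$ as $\Lambda\to\infty$, by \eqref{eq:overhead}.

\noindent\textbf{Step 5. Error probability.} A wrong pair is accepted only if the base code errs on $W'$ or on $w_0$, when started at one of at most $K_0+J$ deterministic times. If nothing is accepted, then $F_J$ occurs. Since $T'\le n^m$ and $\lambda_{J-1}\ge n^{m'}$, we have $p_J\le e^{-n^2}+2P_e$. The error probability is therefore at most
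\[
(K_0+J)(n+2)P_e+2P_e+e^{-n^2}\le n^2P_e+e^{-n^2}
\]
for large $n$.

The degree $8m'+2$ of the deadline does not depend on $\Lambda$, so we may let $\Lambda\to\infty$ slowly with $n$. Rescaling $n$ by $1+r/C$ then gives a scheme of rate $(R+r)/(1+r/C)$ with exponent at least $E_0/(1+r/C)$.
\end{IEEEproof}

\subsection{The form of the error exponent}
For positive kernels we also need an upper bound. Its proof follows the argument of \cite{Berlin}.

\begin{lem}\label{lem:pos}
If $C>0$ and all entries of $Q$ are at least $e^{-\eta}$, then $E(R)\le\eta(1-R/C)$ for $0\le R\le C$.
\end{lem}
\begin{IEEEproof}
Take a scheme of rate $R$ with $P_e\to0$. Let $\epsilon_t$ be one minus the largest posterior probability of a message at time $t$. Each output multiplies every posterior probability by at least $e^{-\eta}$, so $\epsilon_{t+1}\ge e^{-\eta}\epsilon_t$.

Let $\tau$ be the minimum of $T$ and the first time at which $\epsilon_t\le1/n$. Then $\epsilon_\tau\ge e^{-\eta}/n$, and Jensen's inequality gives
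\[
P_e\ge\EE[\epsilon_T]\ge n^{-1}\exp\big(-\eta(\EE[T-\tau]+1)\big).
\]
On the other hand, the best decision at time $\tau$ has error probability $\EE[\epsilon_\tau]\le1/n+P_e$. By Lemma~\ref{lem:conv}, $\liminf\EE[\tau]/n\ge R/C$. The two bounds prove the claim.
\end{IEEEproof}

We can now finish the proof. Suppose $E\not\equiv0$, so that $E(0)>0$. Lemma~\ref{lem:backup} gives $C>0$, and Lemma~\ref{lem:conv} gives $E(R)=0$ for $R>C$.

For $R<C$, the rate $R'=(R+r)/(1+r/C)$ ranges over $(R,C)$ as $r$ ranges over $(0,\infty)$, and $C-R'=(C-R)/(1+r/C)$. So Lemma~\ref{lem:law2} says that $E(R)/(C-R)$ is nondecreasing on $[0,C)$. In particular, $E$ is positive there.

By Lemma~\ref{lem:law1}, $E(R)+R$ is nonincreasing on $[0,C)$, and it is therefore at least $C$. Hence $h(x)=E(C(1-x))-Cx$ is admissible. The last assertion of the theorem follows from Lemma~\ref{lem:pos}. \hfill\IEEEQED

\section{Proof of Theorem \ref{thm:real}}
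For $0<L\le\ell$, define
\[
\psi(L,\ell)=\ell\,h(L/\ell).
\]
This function is homogeneous of degree one. Admissibility says exactly that it is nondecreasing in each argument. Also, $h$ is continuous, because $h(x)\le h(x')\le(x'/x)h(x)$ for $x<x'$. By enlarging $\omega$, we may assume that it is nondecreasing and that $\omega(n)\ge\sqrt n$.

\subsection{The channel}
A \emph{mark} is a triple of integers $(a,\ell,L)$ with $1\le L\le\ell$. Its \emph{warning} is the interval $(a-\ell,a]$, and its \emph{outage} is the interval $(a+\ell-L,a+\ell]$. Marks are present independently of each other, with probabilities
\begin{equation}\label{eq:pi}
\pi(\ell,L)=\kappa\exp\big(-\psi(L,\ell)-\sqrt\ell-\omega(2\ell)\big),
\end{equation}
where $\kappa\in(0,1)$ is small. The state is $S_t=(A_t,B_t)\in\{0,1\}^2$. Here $A_t=1$ if $t$ lies in the warning of a present mark, and $B_t=1$ if $t$ lies in the outage of one.

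This process is stationary. For given $t$ and $\ell$, at most $2\ell^2$ marks have $t\in(a-\ell,a+\ell]$. Hence
\[
\PP\{S_t\ne(0,0)\}\le\delta:=\kappa\sum_{\ell\ge1}2\ell^2e^{-\sqrt\ell}.
\]
The span $(a-\ell,a+\ell]$ of a mark can meet both $(-\infty,0]$ and $[n,\infty)$ only if $2\ell>n$. The probability that such a mark is present is at most $\delta e^{-\omega(n)}$. Deleting these marks makes the states on the two half-lines independent. It changes the joint law and each marginal by at most that probability. Thus $\beta(n)\le3\delta e^{-\omega(n)}$.

Choose an integer $q\ge2$ with $\log\frac q{q-1}<C<\log q$. The input alphabet is $\ZZ_q$. The output is a pair $(Y_t,V_t)\in\ZZ_q\times\{0,1\}$, where
\[
Y_t=X_t+\xi_t \pmod q .
\]
Given the states, all the $\xi_t$ and $V_t$ are independent. The bit $V_t$ differs from $A_t$ with probability $p$. The noise $\xi_t$ is uniform if $B_t=1$. If $B_t=0$, it has a law $\nu$ with $\nu(0)=p$. The bound on $\beta(n)$ also holds for the processes $(\xi,V)$ and $Z$, which are therefore ergodic.

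Put $\alpha=1/(60q)$ and $G=\sup_xh(x)/x$. If $G=\infty$, take $p=0$. If $G<\infty$, take $p>0$ so small that
\begin{equation}\label{eq:p}
2p^{\alpha/2}\le e^{-16G}.
\end{equation}
In both cases we also require $p+\delta<\alpha/2$. In particular, $3\delta\le1$.

It remains to choose $\nu$. Let $\Hr=\lim\frac1nH(\xi^n|V^n)$. The directed information equals $H(Y^n,V^n)-H(\xi^n,V^n)$, and independent uniform inputs maximize it, as in \cite{Alajaji}. So the capacity is $\log q-\Hr$. Moreover, $H(\nu)\le\Hr\le H(\xi_1)$. The quantity $\Hr$ is continuous in $\nu$, as one sees by coupling the noises for two nearby laws and applying Fano's inequality.

Let $\nu$ move along the segment between two laws. The first spreads mass $1-p$ uniformly over the nonzero symbols. The second gives mass $p$ to every symbol other than $1$. If $p$ and $\delta$ are small enough, the capacity is below $C$ at the first law and above $C$ at the second. Fix $\nu$ on the segment so that
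\[
\log q-\Hr=C .
\]
The kernel is positive when $p>0$, which gives (i).

\subsection{Upper bound on the error exponent}
Let $0\le R<C$. Consider codes with $M\ge2$ that satisfy \eqref{eq:scheme} and $P_e\to0$ along some subsequence. No deadline is assumed. Fix $\epsilon\in(0,1)$ and put
\[
k=\lceil(1+\epsilon)n\rceil,\qquad v=\lfloor(1-\epsilon)nR/C\rfloor,\qquad u=k-v .
\]
Let the transmitter send zeros after time $T$. By Markov's inequality,
\begin{equation}\label{eq:success}
\PP\{T\le k,\ \hat W=W\}\ge\frac{\epsilon}{1+\epsilon}-o(1).
\end{equation}

Let $\PP'$ be the law given that the mark $(0,k,u)$ is present. Then $\PP\ge\pi(k,u)\PP'$. The warning of this mark is over before the transmission starts, and its outage is $(v,k]$. Put $\Gamma=(Y^v,V^k)$. The pair $(W,\Gamma)$ does not depend on this mark, so it has the same law under $\PP$ and $\PP'$. Under $\PP'$, the block $Y_{v+1}^k$ is uniform and independent of $(W,\Gamma)$.

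Write $P(\cdot|\cdot)$ for conditional mass functions under $\PP$. We claim that, in $\PP$-probability,
\begin{equation}\label{eq:aep}
-\log P(\xi^v|V^k)=v\Hr+o(n),\qquad-\log P(\xi_{v+1}^k|\xi^v,V^k)=u\Hr+o(n).
\end{equation}
We use an elementary comparison: the true conditional mass of an outcome is below $1/n$ times its mass under another conditional law with probability at most $1/n$. Compare the two masses in \eqref{eq:aep} with $P(\xi^v|V^v)$ and $P(\xi_{v+1}^k|V_{v+1}^k)$, respectively. The Shannon--McMillan theorem then gives ``$\le$'' in both relations. By the same theorem, the sum of the two left sides is $k\Hr+o(n)$. This proves \eqref{eq:aep}.

Let $\mu(w)=\PP\{W=w|\Gamma\}$. The same comparison gives $P(Y^v|V^k)\ge q^{-v}/n$ with probability at least $1-1/n$. Therefore, in probability,
\[
\log\mu(W)=\log\frac{P(\xi^v|V^k)}{M\,P(Y^v|V^k)}\le vC-\log M+o(n)\le-\epsilon nR+o(n).
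\]
If $R>0$, it follows that $\mu(W)\le1/2$ with probability tending to one. If $R=0$, then $v=0$ and $\mu(W)=1/M\le1/2$.

The likelihood ratio of $\PP$ to $\PP'$ for $(W,Y^k,V^k)$ is $q^uP(\xi_{v+1}^k|\xi^v,V^k)$. By \eqref{eq:aep}, it is at most $e^{uC+\epsilon n}$ with $\PP$-probability tending to one. Together with \eqref{eq:success}, this gives, for large $n$,
\[
\PP'\{T\le k,\ \hat W=W,\ \mu(\hat W)\le1/2\}\ge\frac\epsilon2\,e^{-uC-\epsilon n}.
\]
Under $\PP'$, the posterior law of $W$ given all of $(Y^k,V^k)$ is still $\mu$. So on the event $\{T\le k,\ \mu(\hat W)\le1/2\}$, the decision is at least as likely to be wrong as right. We conclude that
\[
P_e\ge\pi(k,u)\,\frac\epsilon2\,e^{-uC-\epsilon n}=\exp\big(-uC-\psi(u,k)-\epsilon n-o(n)\big).
\]
Let $n\to\infty$ and then $\epsilon\to0$. The exponent is at most $C-R+h(1-R/C)$. This also proves (ii).

\subsection{Achievability}
Let $0<R<C$, and put $x_*=(1-R/C)/2$ and $g=h(x_*)/x_*$. Then $g$ is finite and $g\le G$. Fix $\epsilon\in(0,C)$ so small that $1-R/(C-\epsilon)>x_*$.

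Let $b=\lfloor n^{1/4}\rfloor$, round $n$ down to a multiple of $b$, and cut $(0,n]$ into \emph{blocks} of length $b$. Let $v$ be the least multiple of $b$ with $v\ge nR/(C-\epsilon)$. Put $u=n-v$ and $\mathcal J=(v,n]$. For large $n$, we have $u/n\ge x_*$.

One attempt proceeds as follows. During $(0,v]$, one of $\lceil e^{nR}\rceil$ messages is sent by a block code with vanishing maximal error probability. During $\mathcal J$, the transmitter sends a word $D\in\ZZ_q^u$ if the receiver's estimate is right, and the zero word otherwise. For now, $D$ is uniformly random and known to both terminals. The receiver accepts its estimate if three conditions hold.
\begin{enumerate}[(a)]
\item In all but at most $\epsilon n/b$ blocks of $(0,n]$, at most $\alpha b/2$ times have $V_t=1$.
\item In all but at most $\epsilon n/b$ blocks of $\mathcal J$, at least $b/(2q)$ times have $Y_t=0$.
\item The conditional mass function of $\xi_{\mathcal J}$ given $V_{\mathcal J}$, evaluated at $Y_{\mathcal J}-D$, is at least $e^{-u(\Hr+\epsilon)}$.
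\end{enumerate}

First take $Y_{\mathcal J}=D+\xi_{\mathcal J}$, which is uniform. Recall that $\PP\{V_t=1\}\le p+\delta<\alpha/2$. By the ergodic theorem, each block passes each of its tests with probability tending to one. By Markov's inequality, (a) and (b) then hold with probability tending to one. So does (c), by the Shannon--McMillan theorem.

Next take $Y_{\mathcal J}=\xi_{\mathcal J}$, and let $\mathcal A$ be the event that (a) and (b) hold. Given $(\xi,V)$, at most $e^{u(\Hr+\epsilon)}$ values of $D$ satisfy (c). So all three conditions hold with probability at most $e^{-u(C-\epsilon)}\PP(\mathcal A)$. The next lemma shows that, to first order in the exponent, no combination of marks produces $\mathcal A$ more easily than the single mark used in the upper bound. It is proved in Appendix~\ref{app:marks}.

\begin{lem}\label{lem:marks}
$\PP(\mathcal A)\le\exp\big(-\psi(u,n)+32g\epsilon n+o(n)\big)$.
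\end{lem}

Fix a value of $D$ for which the rejection probability in the first case and the acceptance probability in the second are each at most three times their averages. For every message, an attempt then ends without acceptance with probability at most some $\epsilon_n\to0$. It accepts a wrong message with probability at most $3e^{-u(C-\epsilon)}\PP(\mathcal A)$.

Repeat the attempt in consecutive windows until acceptance, at most $n^8$ times. For $i\ge2$, the attempts numbered $i,2i,\dots,i^2$ are separated by gaps of length $(i-1)n$. By the mixing bound, the first $i^2$ attempts all end without acceptance with probability at most
\[
\epsilon_n^i+i\,e^{-\sqrt{(i-1)n}} .
\]
Hence the mean number of attempts is at most
\[
1+3\epsilon_n+\sum_{i\ge2}(2i+1)\Big(\epsilon_n^i+i\,e^{-\sqrt{(i-1)n}}\Big)=1+o(1).
\]
Taking $i=n^4$, we see that for large $n$ the attempts are exhausted with probability at most $e^{-n^2}$. Thus
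\[
P_e\le3n^8\exp\big(-u(C-\epsilon)-\psi(u,n)+32g\epsilon n+o(n)\big)+e^{-n^2}.
\]
Let $n\to\infty$ and then $\epsilon\to0$, noting that $g$ does not depend on $\epsilon$. We obtain $E(R)\ge C-R+h(1-R/C)$. The case $R=0$ follows because $E$ is nonincreasing and $h$ is continuous.

\subsection{The remaining assertions}
For (iii), put $x_0=1-R_0/C$ and delete all marks with $L<x_0\ell$. Then choose $\nu$ as before. The achievability proof uses \eqref{eq:pi} only as an upper bound on the probability of a mark. For $R\le R_0$, the mark $(0,k,u)$ used in the upper bound has $u/k\ge x_0$, so it is retained. Every retained mark has $\psi(L,\ell)\ge\ell h(x_0)$. Therefore $\beta(n)\le e^{-h(x_0)n/2}$, and $h(x_0)\ge x_0h(1)>0$.

For $h\equiv\infty$, take a $q$-ary erasure channel of capacity $C$. Repeat each symbol until it is received, and give up at time $n^2$. The error probability is $e^{-\Omega(n^2)}$.

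For $E\equiv0$, replace \eqref{eq:pi} by $\pi(\ell,L)=\kappa\ell^{-5}$ and take a small $p>0$. Since $\sum_\ell2\ell^2\ell^{-5}<\infty$, the process is still $\beta$-mixing, and the capacity can be set to $C$ in the same way. The mark $(0,N,N)$ makes the first $N$ outputs independent of the message. So every $(M,N)$-VLC with $M\ge2$ has $P_e\ge\kappa N^{-5}/2$. \hfill\IEEEQED

\section*{Conclusion}
For finite channels driven by a hidden stationary process that is unaffected by the inputs, the two laws \eqref{eq:laws} describe all nonzero reliability functions below capacity. Burnashev's line remains achievable without any ergodic assumption, but it is not an upper bound even under exponential $\beta$-mixing. The results do not give a formula for $h$ in terms of an arbitrary given channel. Nor do they cover states that depend on the unbounded input past, as in general unifilar channels.

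\appendices
\section{Proof of Theorem \ref{thm:cap}}\label{app:cap}
Lemma~\ref{lem:conv} gives $\mathcal C_F^{VLC}\le C$. If $C>0$, apply Lemma~\ref{lem:data} with $r=C$ and let $\delta\to0$ slowly with $n$. This gives a scheme of rate $C$ with deadline $n^2$ and vanishing error probability. It remains to prove the two lemmas.

\begin{IEEEproof}[Proof of Lemma \ref{lem:conv}]
We first work under a fixed $\PP_\theta$. Suppose that, along a subsequence, the error probability vanishes and $\EE_\theta[T]/n\to\tau<\infty$. We show that $R\le\tau C_\theta$.

Fix $\epsilon>0$ and an integer $J>\tau/\epsilon$, and put $b=\lceil\epsilon n\rceil$. By Kim's theorem, there are block codes of length $b$ whose rates tend to $C_\theta$ and whose error probabilities vanish. If $C_\theta=0$, we use codes with one message. Now use the channel $Jb$ times, as follows. Run the given code with its message $W$. In each slot $((j-1)b,jb]$ with $T\le(j-1)b$, send an independent uniform message $W_j$ by the block code.

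The receiver recovers $W$ with probability at least $1-\tau/(J\epsilon)-o(1)$. It recovers $W_j$ with probability at least $\PP_\theta\{T\le(j-1)b\}-o(1)$, by stationarity and the union bound. Also,
\[
\sum_{j=1}^J\PP_\theta\{T>(j-1)b\}\le\EE_\theta[T]/b+1 .
\]
Since the messages are independent,
\[
I(W;Y^{Jb})+\sum_{j=1}^JI(W_j;Y^{Jb})\le I(W,W_1,\dots,W_J;Y^{Jb})\le JbC_\theta+o(n).
\]
Apply Fano's inequality to each term on the left, divide by $n$, and let $n\to\infty$. We get
\[
\Big(1-\frac\tau{J\epsilon}\Big)R+(J\epsilon-\tau-\epsilon)C_\theta\le J\epsilon\,C_\theta .
\]
Letting $J\to\infty$ and then $\epsilon\to0$ gives $R\le\tau C_\theta$.

In general, pass to a subsequence along which $\EE[T_n]/n$ tends to its lower limit and $\sum_nP_e^{(n)}<\infty$. For almost every $\theta$, the error probability under $\PP_\theta$ then vanishes. Hence $\liminf\EE_\theta[T_n]/n\ge R/C_\theta$ almost surely. Fatou's lemma completes the proof.
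\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:data}]
Since $C>0$, we have $C_\Theta>0$ almost surely. Fix $\epsilon\in(0,1/4)$ and enumerate all block codes. Let the $i$th have length $b_i$ and $M_i$ messages. Let $i(\theta)$ be the least $i$ such that
\[
\log M_i\ge\max\{(1-\epsilon)b_iC_\theta,\ 1/\epsilon\}
\]
and the maximal error probability under $\PP_\theta$ is at most $\epsilon^2$. It exists by Kim's theorem.

By the Gilbert--Varshamov bound, for every $J$ there is an outer code of length $J$ over $M_i$ letters, with minimum distance above $2\epsilon J$, whose number of words is at least
\[
2^{-J}M_i^{(1-2\epsilon)J}\ge M_i^{(1-3\epsilon)J}.
\]
Take the least $J$ for which the right side is at least $e^{nr}$, and concatenate this outer code with the $i$th block code. The length is $t(i)=Jb_i$. If $i=i(\theta)$, then
\[
t(i)\le\frac{nr}{(1-\epsilon)(1-3\epsilon)C_\theta}+b_i .
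\]
In that case, the mean number of inner errors under $\PP_\theta$ is at most $\epsilon^2J$. By Markov's inequality, decoding fails with probability at most $\epsilon$. Choose $i_0$ with $\PP\{i(\Theta)>i_0\}\le\epsilon$. For $i>i_0$ we give up, and redefine $t(i)=0$.

The index $i(\Theta)$ can be learned. With independent uniform inputs, $(X,Z)$ is ergodic under $\PP_\theta$. The limiting empirical frequencies of inputs and outputs therefore determine all the numbers
\[
\PP_\theta\{Z_t(x_{t-d}^t)=y_t\text{ for }d<t\le b\}.
\]
These determine $C_\theta$ and the error probabilities of every block code, and hence $i(\theta)$. So $i(\Theta)$ is almost surely a measurable function of the infinite sequence of inputs and outputs. Given $\epsilon'>0$, it can thus be guessed from some fixed number $t_0$ of channel uses, with error probability at most $\epsilon'$. Fix a training input of length $t_0$ that does at least this well.

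Send the training input, form the guess $\hat\imath$ at both terminals, and use the concatenated code with index $\hat\imath$. Put $\sigma=t_0+t(\hat\imath)$ and $\sigma^*=t_0+t(i(\Theta))$. Then $\sigma$ takes at most $i_0+1$ values, all of them $O(n)$, and
\begin{gather*}
\PP\{\text{error or }\sigma\ne\sigma^*\}\le2\epsilon+\epsilon',\\
\EE[\sigma^*]\le\frac{nr}{(1-\epsilon)(1-3\epsilon)C}+O(1),\qquad
\EE[\sigma]\le\EE[\sigma^*]+\epsilon'\max_{i\le i_0}t(i).
\end{gather*}
It suffices to choose first $\epsilon$, and then $\epsilon'$, small enough.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:marks}}\label{app:marks}
Call a block of $(0,n]$ \emph{warned} if at least $\alpha b$ of its times have $A_t=1$. Call a block of $\mathcal J$ \emph{clear} if at most $b/(4q)$ of its times have $B_t=1$. Let $k$ and $k'$ be the numbers of warned and clear blocks.

\noindent\textbf{Step 1. The tests, given the marks.} A warned block passes the test in (a) only if at least $\alpha b/2$ of its bits $V_t$ differ from $A_t$. A clear block passes the test in (b) only if at least $b/(4q)\ge\alpha b/2$ of its noise symbols are drawn from $\nu$ and equal zero. Given the marks, each of these events has probability at most $(2p^{\alpha/2})^b$. This is at most $e^{-16gb}$, by \eqref{eq:p} or because $p=0$.

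These $k+k'$ tests are conditionally independent. On $\mathcal A$, all but at most $2\epsilon n/b$ of them are passed. A union bound over the set of passed tests gives
\begin{equation}\label{eq:tests}
\PP(\mathcal A\,|\,\text{marks})\le4^{n/b}\exp\big(-16g(k+k')b+32g\epsilon n\big).
\end{equation}

\noindent\textbf{Step 2. A covering inequality.} Consider the marks whose outages meet $\mathcal J$. They all have $a<n$. Call such a mark \emph{early} if $a<\ell$, and \emph{late} otherwise. The warning of a late mark lies in $(0,n]$. For an early mark $i$, let $w_i$ be the number of times in $\mathcal J$ that its outage covers. We claim that
\begin{equation}\label{eq:cover}
u\le\sum_{i\text{ early and present}}(w_i+2b)+k'b+15kb .
\end{equation}
The first two terms bound the total length of the blocks of $\mathcal J$ that meet an early outage or are clear. Every other block of $\mathcal J$ has more than $b/(4q)$ times covered by late outages. We show that there are at most $15k$ such blocks.

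Split $\{t\in(0,n]:A_t=1\}$ into maximal runs. For a run $I$, let $I^+$ be $I$ extended to the right to twice its length. The warning of a present late mark lies in some run $I$, and its outage then lies in $I^+$.

A run with $|I|\ge2b$ contains some number $j\ge1$ of whole blocks, all warned, and $|I|<(j+2)b$. So $I^+$ meets at most $2(j+2)+2\le8j$ blocks. These runs therefore account for at most $8k$ blocks.

Take one of the blocks under consideration that is not yet accounted for. All the runs $I$ for which $I^+$ meets it are shorter than $2b$. They therefore lie within seven blocks: the block itself, the four before it and the two after it. Their total length exceeds $b/(8q)>7\alpha b$, so one of these seven blocks is warned. Each warned block serves at most seven blocks in this way. This accounts for at most $7k$ further blocks, and \eqref{eq:cover} follows.

\noindent\textbf{Step 3. The cost of an early mark.} For an integer $0\le j\le n/b$, let $\mathcal M_j$ be the deterministic set of early marks with $a<(j+1)b$. Every present early mark belongs to $\mathcal M_k$. Indeed, if $a>0$, its warning covers $(0,a]$, so $\lfloor a/b\rfloor\le k$. Define
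\[
v_j=\max\{v-(j+1)b,\,0\},\qquad g_j=\psi(u,u+v_j)/u .
\]
A mark $i=(a,\ell,L)$ in $\mathcal M_j$ satisfies $\ell\ge L\ge w_i$ and $a+\ell\ge v+w_i$. Hence $\ell\ge w_i+v_j$. Since $w_i\le u$, the monotonicity and homogeneity of $\psi$ give
\begin{equation}\label{eq:cost}
\psi(L,\ell)\ge\psi(w_i,w_i+v_j)=\frac{w_i}u\,\psi\Big(u,\,u+\frac u{w_i}v_j\Big)\ge g_jw_i .
\end{equation}
Because $u/n\ge x_*$, we also have $g_j\le\psi(u,n)/u\le g$ and $h(u/n)\le g$. Consequently,
\[
g_ju\ge(u+v_j)\,h(u/n)\ge\psi(u,n)-g(j+1)b .
\]
Take $j=k$ and combine these bounds with \eqref{eq:cover}. We find
\begin{align}
16g(k+k')b&\ge gkb+g_k(15k+k')b\nonumber\\
&\ge\psi(u,n)-gb-g_k\sum_{i\in\mathcal M_k\text{ present}}(w_i+2b).\label{eq:budget}
\end{align}

\noindent\textbf{Step 4. Averaging over the marks.} Insert \eqref{eq:budget} into \eqref{eq:tests} and sum over the possible values of $k$. This gives
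\begin{equation}\label{eq:sum}
\PP(\mathcal A)\le4^{n/b}e^{-\psi(u,n)+32g\epsilon n+gb}\sum_{j=0}^{n/b}\EE\exp\Big(g_j\sum_{i\in\mathcal M_j\text{ present}}(w_i+2b)\Big).
\end{equation}
Let $\pi_i$ be the probability of mark $i$. By \eqref{eq:pi} and \eqref{eq:cost}, we have $\pi_ie^{g_jw_i}\le e^{-\sqrt\ell}$ for $i=(a,\ell,L)\in\mathcal M_j$. An early mark has $v-\ell<a<\ell$. So $\ell>v/2$, and there are at most $2\ell^2$ early marks for each $\ell$. By the independence of the marks, the $j$th expectation in \eqref{eq:sum} is at most
\[
\prod_{i\in\mathcal M_j}\big(1+\pi_ie^{g_jw_i+2gb}\big)\le\exp\Big(e^{2gb}\sum_{\ell>v/2}2\ell^2e^{-\sqrt\ell}\Big).
\]
The right side does not depend on $j$. It tends to one, because $b=O(n^{1/4})$ while $v$ grows linearly in $n$. The factors $4^{n/b}$, $e^{gb}$ and $n/b+1$ are all $e^{o(n)}$, so \eqref{eq:sum} proves the lemma. \hfill\IEEEQED

\end{document}
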